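# A Short Proof of the Communication Bound for TIGER

Claude

*Autonomous unpublished manuscript*

**Abstract.** TIGER is an accelerated gradient-sliding method in Bregman geometry, due to Dvinskikh, Novitskii, Obzherin and Gasnikov. Their main theorem states that it reaches accuracy $\varepsilon$ in $O((1+\sqrt{\delta_\omega/\mu})\log(1/\varepsilon))$ communication rounds. We give a shorter proof for the same algorithm, under the same assumptions and with the same contraction factor. It rests on one observation: the residual of the local solve is the gradient of a strongly convex function, namely a lower model of the objective plus the error of the local model. Each iteration is then analyzed by a chain of three inequalities between function values, with no cross term to absorb and no four-point estimate. The same chain covers the accepted steps of Adaptive TIGER.

**Keywords:** gradient sliding; similarity; Bregman divergence; lower models; communication complexity.

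## 1. Introduction

Suppose that $n$ agents, one of which acts as a server, jointly solve
$$
\min_{x\in\mathcal X}\ \Phi(x):=F(x)+r(x),\qquad F(x):=\sum_{i=1}^n\pi_if_i(x). \tag{1.1}
$$
Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, the weights $\pi_i>0$ sum to one, and $r$ is a finite convex regularizer on $\mathcal X$. The loss $f_i$ is stored by agent $i$. The server can work with $f_1+r$ on its own, but every value of $\nabla F$ costs a communication round.

When $f_1$ and $F$ have similar curvature, few rounds should be needed. Dvinskikh, Novitskii, Obzherin and Gasnikov [1] establish this in a general Bregman geometry for their method TIGER. Their proof adds up several first-order inequalities and splits the resulting inner product into three parts. It then absorbs these parts using a four-point estimate and two Young-type inequalities. Our aim is to prove their theorem without forming that inner product.

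**Contributions.**

- **A short proof of the communication theorem.** We prove [1, Theorem 3.4] in full: the norm is arbitrary, the problem is constrained and composite, $F-f_1$ may be nonconvex, and the local solves are inexact. The only tools are convexity and the descent lemma.
- **A hypothesis that is easier to check.** The cocoercivity assumption of [1] enters only through a quadratic bound on the model error. In the examples of [1], this bound is Taylor's formula.
- **Two further uses of the argument.** It yields the adaptive rate [1, Theorem 4.2]. It also gives a bound on the truncated simplex in which the truncation level does not appear explicitly.

### 1.1. Related work

**Acceleration under similarity.** Gradient-corrected local models are the basis of DANE [2]. Accelerated methods under similarity include SPAG [3], Optimal Gradient Sliding [4] and Acc-S-DANE [5]. The four-point estimate of [1] is related to the generalized Cauchy–Schwarz condition of Chen et al. [6]. The proof in [1] is the only earlier proof of the TIGER bound that we know. We take from it the algorithm, the assumptions, the Lyapunov function and the form of the final scalar induction.

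**Proofs through lower models.** Analyzing acceleration through minorants of the objective goes back to Nesterov's estimate sequences [7]. Monteiro and Svaiter [8] apply this approach to inexact proximal steps. The closest antecedent of our argument is the analysis of FISTA by Kong, Melo and Monteiro [9, Lemmas 2.1 and 2.3]. They note that an exact proximal-gradient step minimizes a quadratic minorant plus a squared Euclidean distance, and then apply Jensen's inequality to the minorant. Burns and Liang [10] use lower models to certify inexact Euclidean proximal steps.

We follow the pattern of [9]. The step specific to this paper is to replace the squared distance by the exact error of the local model. This choice handles the Bregman geometry, the nonconvex correction and the residual together.

**Bregman acceleration.** The auxiliary point $w$ in our proof is the averaged iterate used by Auslender and Teboulle [11] and Tseng [12], although TIGER never computes it. The use of joint convexity in Section 5 is the triangle-scaling idea of Hanzely, Richtárik and Xiao [13].

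**Organization.** Section 2 fixes the setting, and Section 3 states the method and the theorem. Sections 4 and 5 treat adaptive parameters and particular geometries, and Section 6 concludes. The complete proof of the main theorem consists of Lemmas 2.2 and 3.2 and Appendix A. Appendix B proves the two supplementary propositions.

## 2. Preliminaries

### 2.1. Splitting the objective

As in [1], we assume that (1.1) has a minimizer $x^\star$, put $\Phi^\star:=\Phi(x^\star)$, and write
$$
\Phi=p+q,\qquad p:=F-f_1,\qquad q:=f_1+r.
$$
The function $p$ is continuously differentiable on $\mathcal X$ and need not be convex. The function $q$, set to $+\infty$ off $\mathcal X$, is proper, closed and convex. One evaluation of $\nabla p$ counts as one communication round.

### 2.2. Bregman geometry

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, or on a subspace containing $\mathcal X-\mathcal X$, and let $\|s\|_*:=\sup_{\|u\|\le1}\langle s,u\rangle$. For a differentiable function $\psi$, write
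$$
D_\psi(u,a):=\psi(u)-\psi(a)-\langle\nabla\psi(a),u-a\rangle .
$$
Convexity of $\psi$ on $\mathcal X$ is equivalent to $D_\psi\ge0$ on $\mathcal X\times\mathcal X$. The geometry is given by a continuously differentiable function $\omega$ such that
$$
D_\omega(u,a)\ge\tfrac12\|u-a\|^2\qquad(u,a\in\mathcal X). \tag{2.1}
$$

**Assumption 2.1** (Relative strong convexity [1]). For some $\mu>0$,
$$
\Phi(u)\ge\Phi(a)+\langle g,u-a\rangle+\mu D_\omega(u,a)
$$
whenever $u,a\in\mathcal X$ and $g\in\nabla p(a)+\partial q(a)$.

We use two classical consequences of strong convexity; see Polyak [14] and Chen and Teboulle [15].

**Lemma 2.2** (Approximate and exact minimizers). *Let $\psi$ be differentiable, let $\psi-\lambda\omega$ be convex on $\mathcal X$ for some $\lambda>0$, and let $u,a\in\mathcal X$. Then*

*(a) $\psi(a)-\|\nabla\psi(a)\|_*^2/(2\lambda)\le\psi(u)$;*

*(b) if $a$ minimizes $\psi$ on $\mathcal X$, then $\psi(a)\le\psi(u)-\lambda D_\omega(u,a)$.*

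*Proof.* Convexity of $\psi-\lambda\omega$ means that
$$
\psi(u)\ge\psi(a)+\langle\nabla\psi(a),u-a\rangle+\lambda D_\omega(u,a).
$$
With $t=\|u-a\|$, the last two terms sum to at least $-\|\nabla\psi(a)\|_*t+\lambda t^2/2$. Minimizing over $t$ gives (a). At a minimizer the inner product is nonnegative, which gives (b). ∎

## 3. The TIGER method and its analysis

### 3.1. The local subproblem

Given $\beta\ge0$ and a point $y\in\mathcal X$, the server approximately minimizes
$$
\mathcal M_y(u):=p(y)+\langle\nabla p(y),u-y\rangle+q(u)+\beta D_\omega(u,y).
$$
With $R:=\beta\omega-p$, we have $\mathcal M_y=\Phi+D_R(\cdot,y)$. We therefore call $D_R(\cdot,y)$ the *model error*.

### 3.2. Bounding the model error

**Assumption 3.1** (Cocoercivity [1]). $R$ is convex on $\mathcal X$ and, for some $\delta_\omega\ge0$ and all $u,y\in\mathcal X$,
$$
\|\nabla R(u)-\nabla R(y)\|_*^2\le\delta_\omega\langle\nabla R(u)-\nabla R(y),u-y\rangle .
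$$

**Lemma 3.2** (Descent lemma). *Assumption 3.1 implies*
$$
0\le D_R(u,y)\le\frac{\delta_\omega}{2}\|u-y\|^2\qquad(u,y\in\mathcal X). \tag{3.1}
$$

*Proof.* The lower bound is convexity. Bounding the inner product by the product of the norms shows that $\nabla R$ is $\delta_\omega$-Lipschitz. Hence
$$
D_R(u,y)=\int_0^1\langle\nabla R(y+t(u-y))-\nabla R(y),u-y\rangle\,dt\le\frac{\delta_\omega}2\|u-y\|^2 .\qquad ∎
$$

We make no other use of Assumption 3.1.

### 3.3. Algorithm

**Algorithm 1** (TIGER [1]). Choose $x_0=v_0\in\mathcal X$ and tolerances $\xi_k\ge0$, and put
$$
\tau:=1/\max\{1,\sqrt{\delta_\omega/\mu}\}.
$$
For $k=0,\dots,K-1$:

1. Set $y_k:=\tau x_k+(1-\tau)v_k$ and query $\nabla p(y_k)$.
2. Find, at the server, $v_{k+1}\in\mathcal X$ and a residual $e_k$ with $\|e_k\|_*^2\le\xi_k$ and
$$e_k\in\nabla p(y_k)+\partial q(v_{k+1})+\beta\bigl(\nabla\omega(v_{k+1})-\nabla\omega(y_k)\bigr).$$
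3. Query $\nabla p(v_{k+1})$ and set $g_k:=e_k-\bigl(\nabla R(v_{k+1})-\nabla R(y_k)\bigr)$.
4. Set
$$x_{k+1}:=\operatorname*{arg\,min}_{u\in\mathcal X}\Bigl\{\frac\tau\mu\langle g_k,u\rangle+\tau D_\omega(u,v_{k+1})+D_\omega(u,x_k)\Bigr\}.$$

The output is $v_K$.

A run takes $2K$ communication rounds. The weight satisfies $0<\tau\le1$ and $\tau^2\delta_\omega\le\mu$. Substituting step 2 into step 3 gives
$$
g_k\in\nabla p(v_{k+1})+\partial q(v_{k+1}). \tag{3.2}
$$

### 3.4. Convergence guarantee

Progress is measured by
$$
\mathcal L_k:=\Phi(v_k)-\Phi^\star+\mu(1+\tau)D_\omega(x^\star,x_k).
$$

**Lemma 3.3** (One-step contraction). *Under Assumption 2.1 and (3.1), every iteration of Algorithm 1 satisfies*
$$
\mathcal L_{k+1}\le\frac{\mathcal L_k}{1+\tau}+\frac{\xi_k}{2\mu}. \tag{3.3}
$$

*Proof idea.* Let $m$ be the lower bound on $\Phi$ that Assumption 2.1 provides at $(v_{k+1},g_k)$. Step 3 says that $m+D_R(\cdot,y_k)$ has gradient $e_k$ at $v_{k+1}$. Step 4 says that $x_{k+1}$ minimizes $\tau m+\mu D_\omega(\cdot,x_k)$. Parts (a) and (b) of Lemma 2.2 apply to these two functions, and convexity of $m$ joins the two bounds. Appendix A.1 gives the full proof.

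Iterating (3.3) yields the last-iterate bound of [1, Lemma 3.3] with identical constants.

### 3.5. Communication complexity

**Theorem 3.4** (Communication complexity of TIGER). *Let Assumption 2.1 hold, together with Assumption 3.1 or just its consequence (3.1). Let $\overline B_0\ge\mathcal L_0$, put $\rho:=1-\tau/4$, and run Algorithm 1 with*
$$
\xi_k\le\tfrac12\mu\tau\overline B_0\,\rho^k. \tag{3.4}
$$
*Then $\mathcal L_K\le\overline B_0\rho^K$ for all $K\ge0$. For every $\varepsilon>0$, the output satisfies $\Phi(v_K)-\Phi^\star\le\varepsilon$ once*
$$
K\ge\frac4\tau\log\Bigl(1+\frac{\overline B_0}{\varepsilon}\Bigr). \tag{3.5}
$$
*Thus the number of iterations, and of communication rounds, needed for accuracy $\varepsilon$ is*
$$
O\left(\Bigl(1+\sqrt{\frac{\delta_\omega}{\mu}}\Bigr)\log\Bigl(1+\frac{\overline B_0}{\varepsilon}\Bigr)\right).
$$

The schedule of [1] is $\xi_k=\frac14\mu\tau\overline B_0\rho^{k+1}$. It satisfies (3.4), so the statement includes [1, Theorem 3.4]. The proof is in Appendix A.2. Table 1 compares the two derivations of (3.3).

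**Table 1.** Ingredients of the one-step estimate.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Model error | Three-term splitting of an inner product, four-point lemma, and Young's inequality against a symmetrized divergence | Descent lemma at one point |
| Local residual | Two Bregman remainders kept from different inequalities, merged through the squared norm, then Fenchel–Young | Lemma 2.2(a) |
| Mirror step | Variational inequality and a three-point identity for each center | Lemma 2.2(b) |
| Assembly | Weighted sum with four remainder terms to be cancelled | Convexity of $m$, with no remainder terms |

## 4. Adaptive parameters

Adaptive TIGER [1, Section 4] performs steps 1–4 with parameters $\beta_k,\tau_k$ found by backtracking. With $h_k:=e_k-g_k$, it accepts an iteration only if
$$
\tau_k\langle h_k,x_{k+1}-x_k\rangle\le\langle h_k,v_{k+1}-y_k\rangle+\mu D_\omega(x_{k+1},x_k). \tag{4.1}
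$$
This test allows an affine function to take the place of the model error in our proof.

**Proposition 4.1** (Accepted iterations). *Let Assumption 2.1 hold and fix any $\tau\in(0,1]$. Suppose that each iteration uses some $\beta_k\ge0$ and $\tau_k\in[\tau,1]$ and satisfies (4.1). Then (3.3) holds. If also $\overline B_0\ge\mathcal L_0$ and (3.4) holds, then $\mathcal L_K\le\overline B_0(1-\tau/4)^K$.*

This recovers the rate in [1, Theorem 4.2]; the proof is in Appendix B.1. We do not revisit the count of rejected trials in [1, Corollary 4.4].

## 5. Special cases

Suppose that $p$ and $\omega$ are twice continuously differentiable and that, for all $x\in\mathcal X$ and $\zeta\in\mathcal X-\mathcal X$,
$$
|\zeta^\top\nabla^2p(x)\zeta|\le\delta\|\zeta\|^2,\qquad
\|\zeta\|^2\le\zeta^\top\nabla^2\omega(x)\zeta\le\kappa\|\zeta\|^2. \tag{5.1}
$$
For $\beta\ge\delta$, it follows that $0\le\zeta^\top\nabla^2R(x)\zeta\le(\beta\kappa+\delta)\|\zeta\|^2$. Taylor's formula then gives (3.1) with $\delta_\omega=\beta\kappa+\delta$. Theorem 3.4 can therefore be applied without the cocoercivity arguments of [1, Propositions 5.1 and 5.2].

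### 5.1. Hilbert geometry

Let $A$ be symmetric positive definite, with $\|x\|^2=x^\top Ax$ and $\omega(x)=\frac12\|x\|^2$. Then $\kappa=1$, and $\beta=2\delta$ gives the value $\delta_\omega=3\delta$ found in [1].

### 5.2. Entropy geometry

Let $\mathcal X=\{x:\sum_jx_j=1,\ x_j\ge\alpha\}$ with $0<\alpha<1/d$. Take the $\ell_1$ norm and $\omega(x)=\sum_jx_j\log x_j$. Cauchy–Schwarz and $x_j\ge\alpha$ give
$$
\|\zeta\|_1^2\le\sum_j\zeta_j^2/x_j\le\|\zeta\|_1^2/\alpha .
$$
Hence $\kappa=1/\alpha$, and $\beta=\delta$ gives $\delta_\omega=(1+1/\alpha)\delta$. This is the value used for Wasserstein barycenters in [1]. Because our proof evaluates the model error at only one point, a second weight is also admissible.

**Proposition 5.1** (An alternative weight in entropy geometry). *In this geometry, let Assumption 2.1 and (5.1) hold with $\delta>0$. Run steps 1–4 with $\beta=\delta$ and $\tau=\min\{1,\mu/(2\delta)\}$. If $\overline B_0\ge\mathcal L_0$ and (3.4) holds, then accuracy $\varepsilon$ is reached in $O\bigl((1+\delta/\mu)\log(1+\overline B_0/\varepsilon)\bigr)$ rounds.*

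This rate is not accelerated, but it is the better of the two when $\delta/\mu$ is small compared with $1/\alpha$. The proof is in Appendix B.2.

## 6. Conclusion

The two updates of TIGER minimize the same lower model with two different convex penalties. The local update does so approximately, with the model error as its penalty. The mirror update does so exactly, with a Bregman divergence. The weight $\tau$ is chosen so that the second penalty bounds the first, and the communication bound then follows from convexity of the lower model.

## Appendix

## A. Proofs of the convergence results

### A.1. One-step contraction

*Proof of Lemma 3.3.* Write $x,v,y,g,e$ for $x_k,v_k,y_k,g_k,e_k$, and put $z:=v_{k+1}$ and $x^+:=x_{k+1}$. Define
$$
m(u):=\Phi(z)+\langle g,u-z\rangle+\mu D_\omega(u,z),\qquad
E(u):=D_R(u,y),\qquad
w:=\tau x^++(1-\tau)v\in\mathcal X .
$$
The function $m-\mu\omega$ is affine, and $m\le\Phi$ on $\mathcal X$ by (3.2) and Assumption 2.1. Moreover,
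$$
E\text{ is convex},\qquad E(z)\ge0,\qquad\nabla E(z)=e-g,\qquad E(w)\le\mu D_\omega(x^+,x). \tag{A.1}
$$
The first two properties follow from $D_R\ge0$, and the third is step 3. For the fourth, $w-y=\tau(x^+-x)$, so (3.1), $\tau^2\delta_\omega\le\mu$ and (2.1) give $E(w)\le\frac\mu2\|x^+-x\|^2\le\mu D_\omega(x^+,x)$.

Now
$$
\begin{aligned}
\Phi(z)-\frac{\xi_k}{2\mu}
&\le m(w)+E(w)\\
&\le(1-\tau)m(v)+\tau m(x^+)+\mu D_\omega(x^+,x)\\
&\le(1-\tau)m(v)+\tau m(x^\star)+\mu D_\omega(x^\star,x)-\mu(1+\tau)D_\omega(x^\star,x^+).
\end{aligned}
$$
The three lines are justified as follows.

1. Apply Lemma 2.2(a) with $\lambda=\mu$ to $m+E$. At $z$, this function has gradient $e$ and value at least $\Phi(z)$.
2. Use convexity of $m$ and the bound on $E(w)$.
3. Apply Lemma 2.2(b) with $\lambda=\mu(1+\tau)$ to $\tau m+\mu D_\omega(\cdot,x)$. Up to an additive constant, this function is $\mu$ times the objective of step 4, so $x^+$ minimizes it.

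Using $m\le\Phi$ and subtracting $\Phi^\star$, we obtain
$$
\Phi(z)-\Phi^\star+\mu(1+\tau)D_\omega(x^\star,x^+)
\le(1-\tau)\bigl(\Phi(v)-\Phi^\star\bigr)+\mu D_\omega(x^\star,x)+\frac{\xi_k}{2\mu}. \tag{A.2}
$$
Since $1-\tau\le1/(1+\tau)$ and $\Phi(v)\ge\Phi^\star$, this proves (3.3). ∎

### A.2. The communication bound

*Proof of Theorem 3.4.* By Lemma 3.2, (3.1) holds under either hypothesis, so Lemma 3.3 applies. We have $\mathcal L_0\le\overline B_0$, and $1/(1+\tau)\le1-\tau/2$ because $0<\tau\le1$. If $\mathcal L_k\le\overline B_0\rho^k$, then (3.3) and (3.4) give
$$
\mathcal L_{k+1}\le\Bigl(1-\frac\tau2+\frac\tau4\Bigr)\overline B_0\rho^k=\overline B_0\rho^{k+1}.
$$
By induction, $\mathcal L_K\le\overline B_0\rho^K$ for all $K$. Under (3.5),
$$
\Phi(v_K)-\Phi^\star\le\overline B_0\exp(-\tau K/4)\le\frac{\overline B_0}{1+\overline B_0/\varepsilon}\le\varepsilon .
$$
Finally, $1/\tau\le1+\sqrt{\delta_\omega/\mu}$, and a run takes $2K$ rounds. Rounding (3.5) up to an integer does not change its order if $\overline B_0>\varepsilon$, and otherwise $K=0$ suffices. ∎

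## B. Proofs of the supplementary results

The derivation of (A.2) from (A.1) does not involve $R$ or $\delta_\omega$. Under Assumption 2.1, it is valid for steps 1–4 with any weight in $(0,1]$ and for any differentiable $E$ satisfying (A.1). Likewise, the induction in Appendix A.2 needs only (3.3), (3.4), $\mathcal L_0\le\overline B_0$ and $0<\tau\le1$.

### B.1. Accepted adaptive iterations

*Proof of Proposition 4.1.* Use the weight $\tau_k$ and take $E(u):=\langle h_k,u-z\rangle$. This function is affine, vanishes at $z$, and has gradient $e-g$. Furthermore,
$$
E(w)=\tau_k\langle h_k,x^+-x\rangle-\langle h_k,z-y\rangle ,
$$
so the last condition in (A.1) is exactly (4.1). Hence (A.2) holds with $\tau_k$. Replacing $\tau_k$ by $\tau\le\tau_k$ can only decrease its left side and increase its right side. This gives (3.3), and the induction of Appendix A.2 gives the rate. ∎

### B.2. The alternative weight

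*Proof of Proposition 5.1.* By (5.1) and $\beta=\delta$, both $R=\delta\omega-p$ and $\delta\omega+p$ are convex. Therefore $0\le D_R\le2\delta D_\omega$, and $E:=D_R(\cdot,y)$ has the first three properties in (A.1). Here $D_\omega$ is the Kullback–Leibler divergence, which is jointly convex, so
$$
E(w)\le2\delta D_\omega\bigl(\tau x^++(1-\tau)v,\ \tau x+(1-\tau)v\bigr)\le2\delta\tau D_\omega(x^+,x)\le\mu D_\omega(x^+,x).
$$
Thus (A.1) holds, and so does (3.3). The argument of Appendix A.2 now applies with $1/\tau\le1+2\delta/\mu$. ∎
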